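# THE DETECTION BOUNDARY FOR NON-NORMALITY OF INDEPENDENT FUNCTIONAL PRINCIPAL COMPONENT SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous tests for the distribution functions of functional principal component (FPC) scores have been justified for $O(\log n)$ components, where $n$ is the number of curves. We determine how far this can be extended when the null hypothesis is that the process is Gaussian. We assume independent scores with Lipschitz densities and more than four moments, polynomially decaying and regularly spaced eigenvalues, and mean-square Hölder curves recorded with noise on a sufficiently dense grid. The minimax separation in Kolmogorov distance over the first $\kappa\le n$ components is then, up to constant factors,
$$\{\log(2\kappa)/n\}^{1/2}+(\kappa/n)^{4/5}.$$
Thus the rate available with known eigenfunctions persists exactly up to order $n^{3/8}(\log n)^{5/8}$ components. Departures of every fixed size are detectable if and only if $\kappa=o(n)$, although eigenfunctions cannot be estimated consistently beyond order $n^{1/2}$. The lower bound also excludes uniformly root-$n$ estimation of a score distribution whose index grows faster than $n^{3/8}$. The upper bound is attained by a localized Kolmogorov–Smirnov scan, which is not computationally efficient in general.

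*Key words and phrases:* Functional principal component scores, Minimax separation rate, Normality test, Projection pursuit, Simultaneous confidence band.

## 1. Introduction

Normality of functional data is usually checked through estimated FPC scores, and the analyst must decide how many scores to inspect. Taking more of them widens the range of alternatives that can be seen. However, later eigenfunctions are estimated less accurately, so an estimated score becomes a combination of several true scores and tends to look more Gaussian. This paper identifies how much of the resulting loss is unavoidable.

We work with the observations
$$Y_{ij}=\eta_i(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N. \tag{1.1}$$
The curves $\eta_i=m+\chi_i$ are i.i.d., with Karhunen–Loève expansion $\chi_i=\sum_{k\ge1}\lambda_k^{1/2}\xi_{ik}\psi_k$ and covariance operator $G$. The standardized score $\xi_{ik}$ has cumulative distribution function (CDF) $F_k$. The mean, the eigensystem, $\sigma(\cdot)$ and the law of the i.i.d. errors $\varepsilon_{ij}$ are unknown.

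For independent scores, Cai and Hu (2024) obtained a root-$n$ expansion for estimators of $F_k$ and constructed simultaneous confidence bands (SCBs). They also gave Kolmogorov–Smirnov (KS) and Cramér–von Mises tests for the first $O(\log n)$ components, which are consistent against fixed alternatives. To find the limits of such methods, we study
$$H_0:\ F_k=\Phi\ \text{ for all }k\qquad\text{v.s.}\qquad H_1:\ \max_{1\le k\le\kappa}\|F_k-\Phi\|_\infty\ge\rho, \tag{1.2}$$
where $\Phi$ is the standard normal CDF. The distance in (1.2) does not depend on the sign of $\psi_k$. We use their smoothness condition on $F_k$, together with a standard spacing condition on the eigenvalues and a dense grid. Under these conditions, stated in Section 3, the smallest detectable $\rho$ is of order $\rho_{n\kappa}$, where
$$\rho_{nk}=\left\{\frac{\log(2k)}{n}\right\}^{1/2}+\left(\frac kn\right)^{4/5}. \tag{1.3}$$
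The upper and lower bounds match without logarithmic loss.

The first term in (1.3) is the usual cost of multiple testing. The second has the following informal explanation. A CDF with a Lipschitz density can differ from $\Phi$ by a bump of width $h$ and height $h^2$, about which the sample carries information of order $nh^3$. The bump is visible only along directions within distance $h$ of $\psi_k$. At that resolution, about $\exp\{k^2/(nh^2)\}$ directions are compatible with the sample covariance. Equating $nh^3$ with $k^2/(nh^2)$ gives $h^2=(k/n)^{4/5}$.

Other normality tests for functional data include the moment tests of Górecki et al. (2018, 2020), the random projection test of Cuesta-Albertos et al. (2007), and the characteristic functional test of Henze and Jiménez-Gamero (2021). We know of no earlier separation rate for (1.2).

Minimax theory is available for the eigenfunctions themselves. The squared error for $\psi_k$ is at least of order $\min(1,k^2/n)$; see Mas and Ruymgaart (2015) and Wahl (2022), and Yan and Yao (2026) for discrete designs. These results do not determine the rate for (1.2). In particular, our test has power for $n^{1/2}\ll k\ll n$, where $\psi_k$ cannot be estimated.

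The closest multivariate problem is non-Gaussian component analysis (Blanchard et al. (2006)). Diakonikolas et al. (2017) and Dudeja and Hsu (2022) give lower bounds for it, and Bickel et al. (2018) study projection pursuit over all directions. In those lower bounds the covariance is isotropic. In (1.2) the hidden direction is an eigenvector of an unknown covariance, so the data carry partial information about it at every scale, even under the null hypothesis. Both of our proofs have to account for this information.

Section 2 constructs the test, and Section 3 states the lower and upper bounds. Section 4 draws the consequences for the number of components and for SCBs. Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Recovering trajectories and scores

Divide $(0,1]$ into $N_s$ equal half-open intervals. Let $\widehat\eta_i$ be the step function whose value on each interval is the average of the $Y_{ij}$ recorded there. This is the least squares B-spline fit of order one.

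We estimate the eigensystem from the first half of the sample, using differences to remove the mean. With $n_1=\lfloor n/4\rfloor$, put
$$\widehat G=\frac1{2n_1}\sum_{i=1}^{n_1}(\widehat\eta_{2i}-\widehat\eta_{2i-1})\otimes(\widehat\eta_{2i}-\widehat\eta_{2i-1}). \tag{2.4}$$
Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be its eigenvalues, and $\{\widehat\psi_l\}$ a corresponding orthonormal basis of $L^2[0,1]$. For $i>2n_1$, define
$$\widehat\xi_i=\big(\widehat\lambda_l^{-1/2}\langle\widehat\eta_i,\widehat\psi_l\rangle\big)_{l=1}^{2\kappa}.$$
If $\widehat\lambda_{2\kappa}=0$, the test accepts $H_0$.

### 2.2 Scanning neighboring scores

For $a\in\mathbb R^{2\kappa}$, standardize the numbers $a^\top\widehat\xi_i$, $i>2n_1$, by their sample mean and standard deviation. Let $T(a)$ be the Kolmogorov distance between their empirical CDF and $\Phi$, as in Lilliefors (1967). Set $T(a)=0$ if the standard deviation vanishes.

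The true score $\xi_{ik}$ is spread over estimated scores with indices near $k$, so we search over combinations of those. Write $r_k=(k/n)^{2/5}$ and $D_k=\lceil nr_k^3\rceil$. For a constant $A\ge1$, let
$$\mathcal E_k=\Big\{a:\ |a|=1,\quad a_l=0\text{ if }|l-k|\ge D_k,\quad \sum_l|l-k|^{3/2}a_l^2\le Ar_k^2D_k^{3/2}\Big\}, \tag{2.5}$$
where $|\cdot|$ is the Euclidean norm. Fix a maximal $r_k$-separated subset $\mathcal A_k$ of $\mathcal E_k$. For a constant $B$, the test rejects $H_0$ when
$$T_n=\max_{1\le k\le\kappa}\ \max_{a\in\mathcal A_k}\ T(a)/\rho_{nk}>B. \tag{2.6}$$

The ellipsoidal constraint keeps $\mathcal E_k$ small at coarse resolutions, while leaving room for an approximation of $\xi_{ik}$ with error of order $r_k$. For $k\le n^{1/6}$ we have $D_k=1$, and only the $k$th estimated score is used. Local projection pursuit around a spectral estimate also appears, for a different purpose, in Dümbgen et al. (2021).

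## 3. Asymptotic properties

Fix $\varpi\in(0,1]$, $\tau>1+2\varpi$ and $q>4$, and a constant $L$ that is sufficiently large in terms of these. The letters $c$ and $C$ denote positive constants that depend only on $(\varpi,\tau,q,L)$ and may change from line to line. Subscripts $\alpha$ and $A$ indicate further dependence. Let $\mathcal P$ be the class of models (1.1) satisfying the following assumptions.

(C1) For all $k$, $L^{-1}k^{-\tau}\le\lambda_k\le Lk^{-\tau}$ and $\lambda_k-\lambda_{k+1}\ge L^{-1}k^{-\tau-1}$.

(C2) $\mathbb E\{\chi_i(x)-\chi_i(x')\}^2\le L|x-x'|^{2\varpi}$ for all $x,x'$, and $\|\sigma\|_\infty\le L$.

(C3) The scores and errors are mutually independent, with mean zero, variance one and $q$th absolute moments at most $L$.

(C4) Each $F_k$ has an $L$-Lipschitz density $f_k$, and $\sup_x(1+|x|)f_k(x)\le L$.

For bounded $\sigma(\cdot)$, Assumptions (C2)–(C4) follow from (A3), (A5) and (A6) of Cai and Hu (2024). Assumption (C1) strengthens their (A2): it applies to all $k$ and includes the spacing condition of Hall and Horowitz (2007). We need this restriction for the upper bound, and it makes the lower bound stronger.

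Let $\mathcal P_0$ and $\mathcal P_1(\kappa,\rho)$ be the subclasses of $\mathcal P$ defined by $H_0$ and $H_1$ in (1.2). The minimax testing risk is
$$R_n(\kappa,\rho)=\inf_{\text{tests}}\Big\{\sup_{\mathbb P\in\mathcal P_0}\mathbb P(\text{reject})+\sup_{\mathbb P\in\mathcal P_1(\kappa,\rho)}\mathbb P(\text{accept})\Big\},$$
where an empty supremum is zero.

We begin with the least favorable example. Fix an even $C^\infty$ function $\beta$, supported in $[-1,1]$, with $\|\beta^{(4)}\|_\infty=1$. For $0<h\le1$, set
$$F_{\delta,h}(x)=\Phi(x)+\delta\beta^{(4)}(x/h). \tag{3.7}$$
When $\delta/h$ is small, this is a CDF at distance $\delta$ from $\Phi$ with the same first four moments.

Take $m=0$, $\lambda_l=l^{-\tau}$, standard normal errors with $\sigma\equiv1$, and $\psi_l^0(x)=\sqrt2\cos(\pi lx)$. Given an orthogonal matrix $U=(U_{ij})_{i,j=0}^k$, let
$$\psi_{k+j}=\sum_{i=0}^kU_{ij}\psi^0_{k+i}\quad(0\le j\le k),\qquad \psi_l=\psi_l^0\quad(l\notin[k,2k]).$$
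Under $\mathbb P_{0,U}$ all scores are standard normal. Under $\mathbb P_{1,U}$ the $k$th score has CDF $F_{\delta,h}$ and the others are standard normal. Let $\overline{\mathbb P}_0$ and $\overline{\mathbb P}_1$ be the laws of $(\eta_1,\ldots,\eta_n)$ when $U$ is drawn once from the Haar measure.

**Proposition 1.** *Let $k,h,\delta$ depend on $n$, with $1\le k\le n/32$ and $(k/n)^{1/2}\le h\le1$. If $\delta=o\{k/(nh^{1/2})\}$ as $n\to\infty$, then the total variation distance between $\overline{\mathbb P}_0$ and $\overline{\mathbb P}_1$ tends to zero.*

A narrower bump can thus be higher and still go undetected. Assumption (C4) limits its height to order $h^2$, which leads to the following theorem.

**Theorem 1.** *Let $1\le\kappa_n\le n$ and let $N=N_n$ be arbitrary. If $\rho_n/\rho_{n\kappa_n}\to0$, then $R_n(\kappa_n,\rho_n)\to1$. This remains true if the curves are observed completely without error, and the mean and all eigenvalues are known.*

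**Remark 1.** The alternatives in the proof have a single non-Gaussian score, and the term $(\kappa/n)^{4/5}$ persists when its index is known. All the laws used satisfy (A3), (A6) and the eigenvalue condition in (A2) of Cai and Hu (2024), with uniform constants. If $\tau\ge3+2\varpi$, the sums in their (A5) are also uniformly bounded, because the rotated block contributes $O(k^{3/2+\varpi-\tau/2})$. Their null hypothesis constrains only the first $\kappa$ scores. It contains ours, so Theorem 1 applies to it as well.

**Remark 2.** Taking $h=1$ in Proposition 1 shows that a fixed smooth perturbation of size $o(k/n)$ is undetectable. Hence the separation in Cramér–von Mises distance is at least of order $k/n$. If $F_k$ is required to have $s\ge2$ bounded derivatives, the choice $h=(k/n)^{2/(2s+1)}$ gives the lower bound $(k/n)^{2s/(2s+1)}$ in Kolmogorov distance. We prove a matching upper bound only for (1.2) under (C4).

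For the upper bound, we choose the number of intervals and restrict the grid as follows:
$$N_s=\big\lceil(n\kappa^\tau)^{1/(2\varpi)}\big\rceil,\qquad N\ge\kappa^{\tau+1}N_s. \tag{3.8}$$

**Theorem 2.** *For each $\alpha\in(0,1)$ there are positive constants $A,B,c_0,C_0,n_0$, depending only on $(\alpha,\varpi,\tau,q,L)$, with the following property. If $n\ge n_0$, $1\le\kappa\le c_0n$ and (3.8) holds, then*

*(i) $\mathbb P(T_n>B)\le\alpha$ for every $\mathbb P\in\mathcal P_0$;*

*(ii) $\mathbb P(T_n>B)\ge1-\alpha$ for every $\mathbb P\in\mathcal P$ such that $\|F_k-\Phi\|_\infty\ge C_0\rho_{nk}$ for some $k\le\kappa$.*

The separation in (ii) involves the index $k$ of the non-Gaussian score rather than $\kappa$. As long as (3.8) holds, including more components does not worsen the rate for the earlier ones.

**Remark 3.** For $\kappa=O(\log n)$, condition (3.8) holds for large $n$ under the requirements $n=O(N^\theta)$ and $\varpi>\theta/2$ of Cai and Hu (2024). Their further restriction $\theta\le1$ is not needed here. We do not claim that (3.8) is optimal.

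## 4. Implications

### 4.1 The number of FPC scores that can be tested

Theorems 1 and 2 combine into the following statement.

**Corollary 1.** *Let $1\le\kappa_n\le n$ and suppose that (3.8) holds. Then $R_n(\kappa_n,\rho_n)\to1$ if $\rho_n/\rho_{n\kappa_n}\to0$, and $R_n(\kappa_n,\rho_n)\to0$ if $\rho_n/\rho_{n\kappa_n}\to\infty$. In particular:*

*(i) the separation rate is $\{\log(2\kappa_n)/n\}^{1/2}$ if and only if $\kappa_n=O\{n^{3/8}(\log n)^{5/8}\}$;*

*(ii) $R_n(\kappa_n,\rho)\to0$ for every fixed $\rho>0$ if and only if $\kappa_n=o(n)$.*

The rate in (i) is the one that Bonferroni-corrected KS tests would achieve with the true scores. Neither threshold depends on $\tau$. Nothing special happens at $\kappa_n\asymp n^{1/2}$, where consistent estimation of the eigenfunctions ends. The separation rate there is $n^{-2/5}$.

### 4.2 SCBs for the distribution of FPC scores

Since $\psi_k$ is identified only up to sign, $F_k$ is identified only up to reflection. We say that a band covers $F_k$ if it contains either version, and we measure estimation error from the nearer version. Bands for $F_1,\ldots,F_\kappa$ are *honest* at level $1-\alpha$ if they cover all these CDFs with probability at least $1-\alpha$ under every $\mathbb P\in\mathcal P$. Let $w_n$ be their largest vertical width.

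**Corollary 2.** *(i) If $1\le k_n\le n/32$ and $\delta_n=o\{(k_n/n)^{4/5}\}$, then every estimator $\widehat F$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\widehat F-F_{k_n}\|_\infty\ge\delta_n\big)\ge1/2.$$

*(ii) If $1\le\kappa_n\le n$ and $\rho_n=o(\rho_{n\kappa_n})$, then honest bands satisfy*
$$\liminf_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P_0}\mathbb P(w_n\ge\rho_n)\ge1-2\alpha.$$
*Conversely, under the conditions of Theorem 2 there are honest bands with $\mathbb P(w_n\le2C_0\rho_{n\kappa})\ge1-\alpha$ for every $\mathbb P\in\mathcal P_0$.*

By (i), once $k_n/n^{3/8}\to\infty$, no estimator can satisfy the root-$n$ expansion of Cai and Hu (2024) uniformly over $\mathcal P$. By (ii), honest bands must widen at the rate (1.3) even when the data are Gaussian. These statements concern uniform validity and do not contradict results for a fixed law.

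## 5. Concluding Remark

Under (C1)–(C4) and (3.8), not knowing the eigenfunctions adds a term of exact order $(k/n)^{4/5}$ to the separation needed to detect non-normality of the $k$th score. Several questions remain. The sets $\mathcal A_k$ can be of more than polynomial size and our constants are not explicit, so the scan is a theoretical benchmark rather than a ready procedure. We have not shown that the estimation bound in Corollary 2(i) is attained over all of $\mathcal P$. The optimal rates for dependent scores and for sparser grids are also left open.

## Supplementary Material

Throughout, $d=k^2/n$ and $\varphi=\Phi'$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### S.1 Proofs of Proposition 1 and Theorem 1

We use the second moment method (Ingster and Suslina (2003)). Priors on the orthogonal group were used for eigenspace lower bounds by Wahl (2022). Matching moments to reduce the correlation between hidden-direction laws follows Diakonikolas et al. (2017). Since our null law is itself a mixture, the second moment involves two draws from the posterior of the eigenvector.

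The coordinates of $\eta_i$ outside the block $[k,2k]$ are independent of the block and have the same law under both hypotheses. It therefore suffices to consider
$$X_i=\lambda_k^{-1/2}\big(\langle\eta_i,\psi^0_{k+j}\rangle\big)_{j=0}^k=U\Lambda^{1/2}(\xi_{i,k+j})_{j=0}^k,\qquad \Lambda=\operatorname{diag}\{(1+j/k)^{-\tau}\}_{j=0}^k.$$
Let $X$ be the matrix with rows $X_i^\top$, let $e_0,\ldots,e_k$ be the standard basis, and put $u=Ue_0$. Then $u^\top X_i=\xi_{ik}$. Define
$$g(x)=\frac{\delta\,\beta^{(5)}(x/h)}{h\,\varphi(x)},\qquad \ell(z)=\prod_{i=1}^n\{1+g(z_i)\},\qquad \gamma_n=\frac{n\delta^2h}{d}.$$
The function $g$ is odd. Under the conditions of Proposition 1, $\gamma_n\to0$ and $\|g\|_\infty\le C\delta/h\le C\gamma_n^{1/2}$.

Until the end of the proof of Proposition 1, probabilities refer to the joint law of $(U,X)$ under the null mixture. The likelihood ratio is
$$\mathcal L=d\overline{\mathbb P}_1/d\overline{\mathbb P}_0=\mathbb E\{\ell(Xu)\mid X\}.$$

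**Lemma S.1.** *Let $v$ be a random unit vector that is conditionally independent of $U$ given $X$. Then*

*(a) $\mathbb P\{\operatorname{dist}(u,\mathbb Rv)\le s\}\le C\exp(-cd/s^2)$ for $(k/n)^{1/2}\le s\le1/2$;*

*(b) $\mathbb P(|u^\top v|\ge t)\le C\exp(-cdt^4)$ for $0<t\le1$.*

*Proof.* Fix an integer $1\le b\le k$ and an angle $\vartheta\in(0,\pi/2]$. Let $\omega$ be uniform on the unit sphere of $\operatorname{span}(e_1,\ldots,e_b)$. Let $O$ be the rotation in the plane of $e_0$ and $\omega$ that sends $e_0$ to $e_0\cos\vartheta+\omega\sin\vartheta$. By invariance of the Haar measure, we may generate $U$ as $U'O$, with $U'$ Haar distributed and independent of $\omega$.

The rotation acts only on $\operatorname{span}(e_0,\ldots,e_b)$, where $\Lambda$ differs from the identity by at most $\tau b/k$. Also $\|O-I\|_F\le2\sin\vartheta$. Therefore
$$\|\Lambda^{-1/2}(O\Lambda O^\top-\Lambda)\Lambda^{-1/2}\|_F\le\zeta:=C_1(b/k)\sin\vartheta,\qquad C_1=2^{\tau+2}\tau.$$

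Let $\mathbb P^*$ be the law under which, given $(U',\omega)$, the $X_i$ are i.i.d. $N(0,U'\Lambda U'^\top)$, and $v$ is generated from $X$ by the same kernel as before. Under $\mathbb P^*$, $\omega$ is independent of $(U',v)$. For $|\mu|\le1/2$, the likelihood ratio of $N(0,1+\mu)$ to $N(0,1)$ has second moment $(1-\mu^2)^{-1/2}\le e^{\mu^2}$. If $\zeta\le1/2$, diagonalization and the Cauchy–Schwarz inequality thus give, for any event $E$,
$$\mathbb P(E)\le\exp(n\zeta^2/2)\,\mathbb P^*(E)^{1/2},\qquad n\zeta^2=C_1^2b^2\sin^2\vartheta/d. \tag{S.1}$$
We also use the spherical cap bound $\mathbb P(|\omega^\top z|\ge t)\le2e^{-bt^2/2}$ for fixed $z$ with $|z|\le1$.

For (a), choose $\sin\vartheta=2s$ and $b=\lfloor d/(32C_1^2s^2)\rfloor$. Then $b\le k$ and $n\zeta^2\le b/8$, so $\zeta\le1/2$. Multiply by $U'^\top$ and project onto $\operatorname{span}(e_1,\ldots,e_b)$. The event in (a) then puts $\omega$ within distance $1/2$ of a line determined by $(U',v)$. Its $\mathbb P^*$-probability is at most $2e^{-3b/8}$, and (S.1) yields the bound $\sqrt2e^{-b/8}$.

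For (b), choose $\vartheta=\pi/2$ and $b=\lfloor dt^2/(4C_1^2)\rfloor$. Then $b\le k$, $n\zeta^2\le bt^2/4$ and $\zeta\le1/2$. Since $u=U'\omega$, (S.1) yields the bound $\sqrt2e^{-bt^2/8}$.

In either case the claim is trivial if the chosen $b$ is zero. ∎

For a positive definite $2\times2$ matrix $\Theta$, let $\varrho(\Theta)=\mathbb E\,g(Z_1)g(Z_2)$, where $(Z_1,Z_2)\sim N(0,\Theta)$. Let
$$\mathcal K(\Theta)=\mathbb E\,\ell(Hz)\ell(Hz'),$$
where $z,z'\in\mathbb R^n$ have Gram matrix $n\Theta$ and $H$ is a Haar distributed $n\times n$ orthogonal matrix. The next lemma compares these quantities by the classical device of conditioning through a local limit theorem.

**Lemma S.2.** *Uniformly in $\Theta$, $\mathcal K(\Theta)\le\{1+o(1)\}\exp\{n|\varrho(\Theta)|\}$.*

*Proof.* Let $\mathbb Q$ be the law on $\mathbb R^2$ whose density with respect to $N(0,I)$ is
$$\{1+\varrho(\Theta)\}^{-1}\prod_{j=1}^2\big[1+g\{(\Theta^{1/2}v)_j\}\big].$$
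This integrates to one because $g$ is odd. It tends to one uniformly in $v$ and $\Theta$.

Regard symmetric $2\times2$ matrices as vectors in $\mathbb R^3$. Let $p_n$ and $q_n$ be the densities of $\sum_{i\le n}V_iV_i^\top$ when the $V_i$ are i.i.d. from $N(0,I)$ and from $\mathbb Q$, respectively. Given its Gram matrix, a standard Gaussian $n\times2$ matrix is uniform on the corresponding orbit of the orthogonal group. Hence $q_n$ has a version continuous at $nI$, and
$$\mathcal K(\Theta)=\{1+\varrho(\Theta)\}^n\,q_n(nI)/p_n(nI).$$

Consider any sequence of matrices $\Theta$, and let $\widehat q$ be the characteristic function of $VV^\top$ under $\mathbb Q$. The covariance of $VV^\top$ tends to its nonsingular Gaussian value $\Sigma_*$, and its third moments are bounded. So $|\widehat q(y/\sqrt n)|^n\to\exp(-y^\top\Sigma_*y/2)$, and for large $n$ we have $|\widehat q(y)|\le e^{-c|y|^2}$ on a fixed ball around zero.

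Outside that ball $|\widehat q|\le1-c$ for large $n$, because $\widehat q$ converges uniformly to its Gaussian counterpart. Finally, $q_3\le Cp_3$ and the Wishart density $p_3$ is bounded, so $\int|\widehat q|^6\le C$ by Plancherel's identity. Fourier inversion and dominated convergence now give
$$n^{3/2}q_n(nI)\le\frac{n^{3/2}}{(2\pi)^3}\int|\widehat q|^n\longrightarrow(2\pi)^{-3/2}(\det\Sigma_*)^{-1/2}.$$
By the local limit theorem, $n^{3/2}p_n(nI)$ has the same limit, since $nI$ is the mean of the Gaussian sum. ∎

**Lemma S.3.** *Let $\Theta$ have correlation $t$ and variances $\sigma_1^2,\sigma_2^2\in[c_2,4]$, where $c_2=2^{-\tau-2}$. Then*
$$|\varrho(\Theta)|\le C\delta^2h\left\{\frac{t^4}{1-t^2+h^2}+|\sigma_1-1|\,|\sigma_2-1|\right\}.$$

*Proof.* Let $\pi(x,y)$ be the $N(0,\Theta)$ density divided by $\varphi(x)\varphi(y)$, so that
$$\varrho(\Theta)=\delta^2h^{-2}\iint\beta^{(5)}(x/h)\beta^{(5)}(y/h)\pi(x,y)\,dx\,dy.$$
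For smooth $f$, integration by parts gives
$$\Big|\int\beta^{(5)}(x/h)f(x)\,dx\Big|\le2h^2\sup_{|x|\le1}|f'(x)|. \tag{S.2}$$
On $[-1,1]^2$ we have $|\partial_x\pi|\le C/(1-t^2)$, whence $|\varrho|\le C\delta^2h/(1-t^2)$. The Cauchy–Schwarz inequality gives $|\varrho|\le C\delta^2/h$. These two bounds prove the claim for $|t|\ge1/2$.

For $|t|<1/2$, expand $\pi$ in powers of $t$. By Mehler's formula, with orthonormal Hermite polynomials $H_j$,
$$\pi(x,y)=\sum_{j=0}^3t^j\pi_j(x;\sigma_1)\pi_j(y;\sigma_2)+\widetilde\pi(x,y),\qquad \pi_j(x;s)=\frac{\varphi(x/s)H_j(x/s)}{s\,\varphi(x)}.$$
Taylor's theorem gives $|\partial_x\widetilde\pi|\le Ct^4$ on $[-1,1]^2$. By (S.2), the remainder contributes at most $C\delta^2ht^4$.

The polynomial $\pi_j(\cdot;1)=H_j$ is orthogonal to $\beta^{(5)}(\cdot/h)$ for $j\le3$. Applying (S.2) to $\pi_j(\cdot;\sigma_i)-\pi_j(\cdot;1)$ shows that the remaining terms contribute at most $C\delta^2h^2|\sigma_1-1||\sigma_2-1|$. ∎

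**Proof of Proposition 1.** Let $S=X^\top X/n$ and $\Omega=\{c_2I\preceq S\preceq4I\}$. Since $k+1\le n/16$, the usual bounds on the extreme singular values of a Gaussian matrix give $\mathbb P(\Omega^c)\le2e^{-n/32}$.

Given $X$, draw $u'$ from the posterior law of $u$, independently of $U$. The posterior depends on $X$ only through $S$. Thus the law of $(X,u,u')$ is invariant under $X\mapsto HX$ for every orthogonal $H$. Averaging over sign changes of the rows and using that $g$ is odd, we obtain $\mathbb E(\mathcal L\mid S)=1$. Consequently,
$$\mathbb E|\mathcal L-1|\le\{\mathbb E(\mathcal L^2 1_\Omega)-\mathbb P(\Omega)\}^{1/2}+2\mathbb P(\Omega^c). \tag{S.3}$$

Let $n\Theta$ be the Gram matrix of $(Xu,Xu')$, which is almost surely nonsingular. Define $t,\sigma_1,\sigma_2$ from $\Theta$ as in Lemma S.3. Averaging over Haar distributed $H$ and applying Lemmas S.2 and S.3, with $d\le n$, gives
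$$\mathbb E(\mathcal L^21_\Omega)=\mathbb E\{1_\Omega\ell(Xu)\ell(Xu')\}=\mathbb E\{1_\Omega\mathcal K(\Theta)\}\le\{1+o(1)\}\,\mathbb E\exp(C\gamma_n\Xi), \tag{S.4}$$
where
$$\Xi=W+n(\sigma_1-1)^2+n(\sigma_2-1)^2,\qquad W=\frac{d\,t^4}{1-t^2+h^2}\,1_\Omega.$$

We claim that $\mathbb P(\Xi\ge x)\le Ce^{-cx}$ for all $x>0$. Both $Xu$ and $Xu'$ are standard normal vectors, so Gaussian concentration gives this bound for the last two terms of $\Xi$.

It remains to treat $W$, which is at most $d/h^2\le k$. Put $C_2^2=4/c_2$. On $\Omega$,
$$\operatorname{dist}(u,\mathbb Ru')^2\le c_2^{-1}\min_{y\in\mathbb R}(u-yu')^\top S(u-yu')\le C_2^2(1-t^2),\qquad \frac{|u^\top Su'|}{|Su'|}\ge\frac{c_2|t|}4.$$
If $4C_2^2d\le x\le k$, then $W\ge x$ implies $1-t^2\le d/x$. Lemma S.1(a), with $v=u'$ and $s=C_2(d/x)^{1/2}$, bounds its probability by $Ce^{-cx}$.

If $x<4C_2^2d$, then $W\ge x$ implies $t^2\ge1/2$ or $t^4\ge x/(2d)$. In both cases $t^4\ge x/(16C_2^2d)$. Lemma S.1(b), with $v=Su'/|Su'|$, again gives $Ce^{-cx}$.

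This proves the claim. As $\gamma_n\to0$, the right side of (S.4) tends to one, and (S.3) completes the proof. ∎

**Proof of Theorem 1.** Observations (1.1) can be simulated from complete curves, so we may assume that the curves are observed. By passing to subsequences, we may also assume that the same term of $\rho_{n\kappa}$ is the larger one for all $n$.

Suppose it is the second. Take $k=\min(\kappa,\lfloor n/32\rfloor)$, $h=(k/n)^{2/5}$ and $\delta=\rho_n$. Then $\delta=o(h^2)$ and $h^2=k/(nh^{1/2})$, so Proposition 1 applies. Assumptions (C1), (C3) and (C4) hold for large $n$. For every $U$, the eigenvalues in the rotated block differ by a factor of at most $2^\tau$, so
$$\mathbb E\{\chi_i(x)-\chi_i(x')\}^2\le2^\tau\sum_l l^{-\tau}\{\psi_l^0(x)-\psi_l^0(x')\}^2\le2^{\tau+1}\pi^2|x-x'|^{2\varpi}\sum_l l^{2\varpi-\tau}.$$
This verifies (C2). The two mixtures are therefore supported on $\mathcal P_0$ and $\mathcal P_1(\kappa,\rho_n)$, and $R_n\to1$.

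Suppose the first term is larger. Keep the cosine basis, and give the CDF $F_{\rho_n,1}$ to one score chosen uniformly from the first $\kappa$. The chi-squared divergence of this mixture from the Gaussian law is at most
$$\kappa^{-1}\{(1+C\rho_n^2)^n-1\}\le\kappa^{-1}\{(2\kappa)^{o(1)}-1\}\to0.\qquad∎$$

### S.2 Proof of Theorem 2

We take $n_0$ large and $c_0\le1/32$ small. Then $D_k\le k$, and $|l-k|<D_k$ implies $k/2\le l\le3k/2$.

**Preliminary bounds.** Write $\widehat\eta_i-\mathbb E\widehat\eta_i=\chi_i+R_i+E_i$, where $\chi_i+R_i$ is the binned centered signal and $E_i$ is the binned noise. Each interval contains at least $N/(2N_s)$ grid points, and $N_s\ge n^{1/2}$. By (C2) and (3.8),
$$\mathbb E\|R_i\|^2\le C\lambda_\kappa/n,\qquad \mathbb E\|E_i\|^2\le C\lambda_\kappa/\kappa,\qquad \|\operatorname{Cov}(E_i)\|\le C\lambda_\kappa n^{-1/2}. \tag{S.5}$$
Let $\Gamma=\operatorname{Cov}(\widehat\eta_i)=\mathbb E\widehat G$. For $k\le\kappa$ and any bounded self-adjoint $Q$, (S.5) and the Cauchy–Schwarz inequality give
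$$\|(G+\lambda_k)^{-1/2}(\Gamma-G)(G+\lambda_k)^{-1/2}\|\le Cn^{-1/2},\qquad \operatorname{tr}(Q\Gamma Q)\le2\operatorname{tr}(QGQ)+C\lambda_\kappa\|Q\|^2. \tag{S.6}$$
The first bound also holds for $\Gamma_0=\operatorname{Cov}(\chi_i+R_i)$.

We use Theorem 3.1 of Jirak et al. (2024), which states the following. Let $X$ be a centered finite-dimensional vector with covariance $\Sigma$ and $\operatorname{tr}\Sigma\le cn\|\Sigma\|$, for a sufficiently small $c$. Suppose that the $L_q$ norms of its linear forms, $q>4$, are at most a constant times their $L_2$ norms. Then, for i.i.d. copies $X_i$,
$$\Big(\mathbb E\Big\|\frac1n\sum_{i\le n}X_iX_i^\top-\Sigma\Big\|^2\Big)^{1/2}\le C\Big\{\Big(\frac{\|\Sigma\|\operatorname{tr}\Sigma}n\Big)^{1/2}+\frac{(\mathbb E\max_i|X_i|^q)^{2/q}}n\Big\}.$$

All vectors below are linear in the independent variables of (C3). The norm equivalence therefore follows from the Marcinkiewicz–Zygmund inequality. Whittle's (1960) inequality for quadratic forms bounds the $L_{q/2}$ norm of $|X|^2-\operatorname{tr}\Sigma$ by $C(\operatorname{tr}\Sigma^2)^{1/2}$. Hence
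$$\mathbb E|X|^4\le C(\operatorname{tr}\Sigma)^2,\qquad (\mathbb E\max_i|X_i|^q)^{2/q}\le\operatorname{tr}\Sigma+C(n\|\Sigma\|\operatorname{tr}\Sigma)^{1/2}.$$
Thus, for $\Sigma=Q\Gamma Q$ with $\operatorname{tr}\Sigma\le cn\|\Sigma\|$,
$$\mathbb E\|Q(\widehat G-\Gamma)Q\|^2\le C\|\Sigma\|\operatorname{tr}\Sigma/n. \tag{S.7}$$

Take $Q=(G+\lambda_\kappa)^{-1/2}$, for which $\|\Sigma\|\asymp1$ and $\operatorname{tr}\Sigma\le C\kappa$. For a small fixed $c_3>0$, the event $\Omega_1=\{\|Q(\widehat G-G)Q\|\le c_3\}$ has probability at least $1-C\kappa/n\ge1-\alpha/4$. On $\Omega_1$ the following hold.

(a) $\widehat\lambda_l/\lambda_l\in[1/2,2]$ for $l\le2\kappa$.

(b) For $k\le\kappa$, each of $\widehat G+\lambda_k$, $G+\lambda_k$ and $\Gamma+\lambda_k$ is at most twice any other, as a quadratic form.

(c) Given the first half of the sample, the vector $Z_i=(\widehat\lambda_l^{-1/2}\langle\chi_i+R_i,\widehat\psi_l\rangle)_{l\le2\kappa}$, $i>2n_1$, has a covariance matrix with eigenvalues in $[1/2,2]$.

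Here (a) follows from the min–max principle and (b) from (S.6). For (c), let $v=\sum_{l\le2\kappa}a_l\widehat\lambda_l^{-1/2}\widehat\psi_l$. Then $\langle v,\widehat Gv\rangle=|a|^2$ and
$$|\langle v,(\Gamma_0-\widehat G)v\rangle|\le4c_3\langle v,(\widehat G+\lambda_\kappa)v\rangle\le Cc_3|a|^2.$$

The next lemma locates $\psi_k$ among the estimated eigenfunctions. It uses weighted perturbations in the manner of Mas and Ruymgaart (2015) and Jirak and Wahl (2020). We evaluate the resolvent at a complex point whose distance from the spectrum may span many eigenvalue gaps, so the condition $k^2\ll n$ is not needed.

**Lemma S.4.** *For $k\le\kappa$ and integers $1\le b\le k$, define $t(b)\ge0$ by*
$$t(b)^2=\lambda_k^{-1}\sum_{|l-k|\ge b}(\widehat\lambda_l+\lambda_k)\langle\psi_k,\widehat\psi_l\rangle^2.$$
*Then $\mathbb E\{t(b)1_{\Omega_1}\}\le C(d/b)^{1/2}+C\{(d/b)\log(2k/b)\}^{2/3}$.*

*Proof.* Write $\lambda=\lambda_k$ and $\psi=\psi_k$. By (C1), $|\lambda_l-\lambda|\ge c\lambda|l-k|/k$ for $k/2\le l\le2k$, and $|\lambda_l-\lambda|\ge c\max(\lambda_l,\lambda)$ otherwise. Choose $\nu=c_1b/k\le1$, with $c_1$ so small that $|\lambda_l-\lambda|\ge3\nu\lambda$ whenever $|l-k|\ge b$.

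Put $z=\lambda(1+\mathrm i\nu)$ and $M=|G-z|$. Splitting the sums into the two ranges of $l$ gives
$$\sum_l\frac{\lambda_l}{|\lambda_l-z|}\le Ck\log\frac2\nu,\qquad \sum_l\frac{\lambda_l(\lambda_l+\lambda)}{|\lambda_l-z|^2}\le\frac{Ck}\nu,\qquad \|(G+\lambda)M^{-1}\|\le\frac3\nu. \tag{S.8}$$

Let $\Delta=\widehat G-G$ and $K=M^{-1/2}\Delta M^{-1/2}$. The operator $M^{-1/2}\Gamma M^{-1/2}$ has norm of order $1/\nu$ and trace at most $Ck\log(2/\nu)$. The ratio of its trace to its norm is at most $Ck$, so (S.7) applies. Together with (S.6), it gives
$$\mathbb E\|K\|^2\le\frac{Ck\log(2/\nu)}{n\nu}+\frac C{n\nu^2}\le\frac{Cd}b\log\frac{2k}b. \tag{S.9}$$

Suppose $\|K\|\le1/2$. Then $G-M/2\preceq\widehat G\preceq G+M/2$. The functions $x\mapsto x\pm|x-z|/2$ are increasing, so the min–max principle yields $|\widehat\lambda_l-\lambda_l|\le|\lambda_l-z|/2$. Hence $|\widehat\lambda_l-\lambda|\ge\nu\lambda$ whenever $|l-k|\ge b$.

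Consider
$$y=(\widehat G-z)^{-1}\Delta\psi=(\widehat G-z)^{-1}(\widehat G-\lambda)\psi.$$
For $|l-k|\ge b$ we have $|\langle y,\widehat\psi_l\rangle|^2\ge\langle\psi,\widehat\psi_l\rangle^2/2$. On $\Omega_1$, property (b) then gives $t(b)\le2\lambda^{-1/2}\|(G+\lambda)^{1/2}y\|$.

The operator $J=(G-z)M^{-1}$ is unitary, and $\widehat G-z=M^{1/2}(J+K)M^{1/2}$. Since $M^{-1/2}\Delta\psi=(\nu\lambda)^{1/2}K\psi$,
$$y=(G-z)^{-1}\Delta\psi-(\nu\lambda)^{1/2}M^{-1/2}(J+K)^{-1}KJ^{-1}K\psi.$$
Set $Q=(G+\lambda)^{1/2}M^{-1}$. By (S.8), on $\Omega_1$,
$$t(b)\le C\lambda^{-1/2}\|Q\Delta\psi\|+C\min(1,\|K\|^2).$$
This also holds when $\|K\|>1/2$, because (b) implies $t(b)\le2$.

The fourth moment bound, (S.6) and (S.8) give
$$\mathbb E\|Q(\widehat G-\Gamma)\psi\|^2\le\frac Cn\langle\psi,\Gamma\psi\rangle\operatorname{tr}(Q\Gamma Q)\le\frac{C\lambda k}{n\nu},\qquad \|Q(\Gamma-G)\psi\|^2\le\frac{C\lambda}{n\nu^2}.$$
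Both are at most $C\lambda d/b$. Finally, $\mathbb E\min(1,\|K\|^2)\le(\mathbb E\|K\|^2)^{2/3}$, and (S.9) completes the proof. ∎

For the rest of the proof, $V_i$ denotes $\widehat\xi_i$ centered at its conditional mean given the first half of the sample. Then $V_i=Z_i+\widetilde E_i$, where $\widetilde E_i$ comes from the noise and is conditionally independent of $Z_i$. On $\Omega_1$, (S.5) gives the conditional bounds
$$\mathbb E|\widetilde E_i|^2\le C/\kappa,\qquad \mathbb E|\widetilde E_i|^4\le C,\qquad \|\operatorname{Cov}(\widetilde E_i)\|\le Cn^{-1/2}. \tag{S.10}$$
We also note that every CDF $F$ satisfying (C4) obeys
$$\sup_x|F(\mu+sx)-F(x)|\le L(|\mu|+|\log s|),\qquad \mu\in\mathbb R,\ s>0. \tag{S.11}$$

**Step 1: the scan approximates the true score.** Fix $\mathbb P\in\mathcal P$ and $k\le\kappa$, and write $r=r_k$ and $D=D_k$. We have $d\le r^2D$ and $k/D\le r^{-1/2}$. For $b\le D$, Lemma S.4 therefore gives $\mathbb E\{t(b)1_{\Omega_1}\}\le Cr(D/b)^{7/10}$. Because $7/10<3/4$, the variable
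$$t_*=t(D)+\sum_{j\ge0:\,2^j<D}(2^j/D)^{3/4}t(2^j)$$
satisfies $\mathbb E(t_*1_{\Omega_1})\le Cr$. With probability at least $1-\alpha/2$, $\Omega_1$ occurs and $t_*\le C_\alpha r$. We condition on a first half of the sample with these properties, and take $c_0$ so small that $C_\alpha r\le1/2$.

Put $a_l^*=(\widehat\lambda_l/\lambda_k)^{1/2}\langle\psi_k,\widehat\psi_l\rangle$ for $|l-k|<D$, and $a_l^*=0$ otherwise. By (a) and $t(D)\le1/2$, we have $c\le|a^*|\le C$. Grouping the indices dyadically gives
$$\sum_l|l-k|^{3/2}a_l^{*2}\le2^{3/2}D^{3/2}t_*^2.$$
We now fix $A$, depending on $\alpha$, so large that $a^*/|a^*|\in\mathcal E_k$. Choose $a\in\mathcal A_k$ within distance $r$ of this vector.

The variable $a^{*\top}V_i$ is the inner product of $\lambda_k^{-1/2}(\chi_i+R_i+E_i)$ with the projection of $\psi_k$ onto $\operatorname{span}\{\widehat\psi_l:|l-k|<D\}$. By (b), replacing this projection by $\psi_k$ changes it by at most $2t(D)^2$ in mean square. With (S.5), (c) and (S.10), we obtain
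$$\mathbb E\big(|a^*|\,a^\top V_i-\xi_{ik}\big)^2\le C_\alpha(r^2+n^{-1/2})\le C_\alpha\rho_{nk}.$$
We may assume that the last quantity is at most $1/2$.

Let $\zeta_i$ be $a^\top V_i$ scaled to unit variance. By (C3),
$$\zeta_i=(1-s^2)^{1/2}\xi_{ik}+\zeta_i',$$
where $\zeta_i'$ is independent of $\xi_{ik}$, has mean zero, and has variance $s^2\le C_\alpha\rho_{nk}$. The CDF of $\zeta_i$ at $x$ is $\mathbb EF_k\{(x-\zeta_i')/(1-s^2)^{1/2}\}$. Expand this in $\zeta_i'$. The linear term has mean zero, so (C4) and (S.11) show that this CDF is uniformly within $Cs^2$ of $F_k$.

Since $\mathbb E\zeta_i^4\le C$, we can apply the Dvoretzky–Kiefer–Wolfowitz and Chebyshev inequalities. With conditional probability at least $1-\alpha/2$, the empirical CDF, mean and variance of the $\zeta_i$ are within $C_\alpha n^{-1/2}$ of their population values. Another use of (S.11) gives, unconditionally,
$$\mathbb P\Big\{\max_{a\in\mathcal A_k}T(a)\ge\|F_k-\Phi\|_\infty-C_\alpha\rho_{nk}\Big\}\ge1-\alpha. \tag{S.12}$$

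**Step 2: the scan under the null hypothesis.** Let $\mathbb P\in\mathcal P_0$, and condition on a first half of the sample in $\Omega_1$. Now $Z_i$ is Gaussian. For a unit vector $a$, let $\bar a=a/\operatorname{sd}(a^\top Z_i)$. Then $T(\bar a)=T(a)$, and $|\bar a-\bar a'|\le C|a-a'|$ by (c). By (S.10) and a Taylor expansion, the CDF of $\bar a^\top V_i$ is uniformly within $Cn^{-1/2}$ of $\Phi$.

Fix $k$ and put $\iota=\max(r^2,n^{-1/2})\le r$. Give the finite set $\mathcal T=\mathcal A_k\times\{\iota\mathbb Z\cap(0,1)\}$ the metric $|a-a'|+|y-y'|$. Consider three families indexed by $(a,y)\in\mathcal T$:
$$f_{a,y}=1\{\bar a^\top V\le\Phi^{-1}(y)\},\qquad f_{a,y}=\bar a^\top Z,\qquad f_{a,y}=(\bar a^\top Z)^2.$$
For integers $p\ge2$, each family satisfies
$$\mathbb E|f_{a,y}|^p\le p!\,C^p,\qquad \mathbb E|f_{a,y}-f_{a',y'}|^p\le p!\,C^p(|a-a'|+|y-y'|). \tag{S.13}$$

For the last two families this follows from Gaussian moment bounds. In the first family, replacing $y$ by $y'\ne y$ changes the indicator with probability at most $|y-y'|+Cn^{-1/2}\le C|y-y'|$. Replacing $a$ by $a'$ can change it only if
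$$|(\bar a+\bar a')^\top V-2\Phi^{-1}(y)|\le|(\bar a-\bar a')^\top V|.$$
The Gaussian variable $(\bar a+\bar a')^\top Z$ is independent of $\{(\bar a-\bar a')^\top Z,\widetilde E\}$. Its variance is at least one when $|a-a'|\le c$, so the event then has probability at most $C|a-a'|$. For $|a-a'|>c$ the bound is trivial. This proves (S.13).

Let $j_*$ be the least integer with $2^{-j_*}<\iota$. Choose minimal $2^{-j}$-nets $\mathcal T_j$ of $\mathcal T$ for $0\le j\le j_*$, so that $\mathcal T_{j_*}=\mathcal T$. The ellipsoid $\{\sum_{l\ne k}|l-k|^{3/2}a_l^2\le R^2\}$ has metric entropy at most $C(R/s)^{4/3}$ at radius $s$; see Wainwright (2019, Example 5.12). We cover $a_k$ and $y$ separately, and use the $r$-separation of $\mathcal A_k$ when $2^{-j}<r$. This gives
$$\log|\mathcal T_j|\le C_A\big[D\min\{1,(2^jr)^{4/3}\}+j+1\big].$$

Link each point of $\mathcal T_j$ to a nearest point of $\mathcal T_{j-1}$. Put $u_k=\log(100k^2/\alpha)$ and $x_j=\log|\mathcal T_j|+j+u_k$. Apply Bernstein's inequality, using (S.13), to every link and every point of $\mathcal T_0$. Outside an event of probability $4e^{-u_k}$, all sample means in one family differ from their expectations by at most
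$$C\sum_{j=0}^{j_*}\Big\{\Big(\frac{2^{-j}x_j}n\Big)^{1/2}+\frac{x_j}n\Big\}\le C_A\Big\{\Big(\frac{rD}n\Big)^{1/2}+\Big(\frac{u_k}n\Big)^{1/2}+\frac{j_*(D+j_*+u_k)}n\Big\}.$$
Here we used that the square-root terms involving $D$ increase geometrically until $2^{-j}\asymp r$ and decrease geometrically afterwards.

Since $D\le1+nr^3$ and $j_*\le C\min\{\log(2/r),\log n\}$, the last display is at most $C_\alpha\rho_{nk}$. The exceptional probabilities, summed over $k$ and the three families, total less than $\alpha/4$.

It remains to account for the noise in the sample means and variances. By (S.10) and $\mathbb E|Z_i|^2\le4\kappa$, the sample means of $\widetilde E_i$, $Z_i\widetilde E_i^\top$ and $\widetilde E_i\widetilde E_i^\top-\operatorname{Cov}(\widetilde E_i)$ have expected squared Frobenius norms at most $C/n$. With probability at least $1-\alpha/4$, all three norms are at most $C_\alpha n^{-1/2}$.

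On these events, for all $k\le\kappa$ and $a\in\mathcal A_k$, the sample mean and variance of $\bar a^\top V_i$ are within $C_\alpha\rho_{nk}$ of $0$ and $1$. By monotonicity between grid quantiles, their empirical CDF is uniformly within $C_\alpha\rho_{nk}$ of $\Phi$. Now (S.11), together with $T(a)\le1$, gives $T(a)\le B\rho_{nk}$ for a suitable $B$. Including $\Omega_1^c$, the total exceptional probability is less than $\alpha$, which proves (i).

Part (ii) follows from (S.12) by choosing $C_0>B+C_\alpha$. ∎

### S.3 Proofs of the corollaries

**Proof of Corollary 1.** The first limit is Theorem 1. For the second we may assume $\rho_n\le1$, since otherwise the alternative is empty. Then $\kappa_n=o(n)$. As $\rho_{nk}$ increases with $k$, Theorem 2 gives $\limsup R_n\le2\alpha$ for every $\alpha$.

Statement (i) follows by comparing the two terms of (1.3). In (ii), sufficiency follows from the second limit. If $R_n(\kappa_n,\rho)\to0$ for every fixed $\rho$, the same holds along some sequence $\rho_n\to0$. Theorem 1, applied to subsequences, then forces $\rho_{n\kappa_n}\to0$, that is, $\kappa_n=o(n)$. ∎

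**Proof of Corollary 2.** For (i), apply Proposition 1 with $h=(k_n/n)^{2/5}$ and $\delta=2\delta_n$. The test that rejects when $\|\widehat F-\Phi\|_\infty\ge\delta_n$ can err only if the estimation error is at least $\delta_n$. Its error probabilities under the two mixtures sum to at least $1-o(1)$.

For (ii), accept $H_0$ when every band contains $\Phi$ and $w_n<\rho_n$. Under $\mathcal P_1(\kappa_n,\rho_n)$, acceptance implies noncoverage and so has probability at most $\alpha$. Under $\mathcal P_0$, rejection has probability at most $\alpha+\mathbb P(w_n\ge\rho_n)$. Theorem 1 gives the lower bound.

For the converse, report the bands $\Phi\pm C_0\rho_{nk}$, $k\le\kappa$, if $T_n\le B$, and the trivial bands $[0,1]$ otherwise. Honesty follows from Theorem 2(ii), and the width bound from Theorem 2(i). ∎
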